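\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\allowdisplaybreaks
\title{An Optimal Inexact Method For Strongly Monotone Stochastic Quasi-Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the oracle complexity of stochastic quasi-variational inequalities in which the operator is $\mu$-strongly monotone and $L$-Lipschitz, and the projection onto the constraint set is $\gamma$-Lipschitz in the decision variable. Earlier stochastic rates require $\gamma<1-\sqrt{1-\mu^2/L^2}$. We give a method that converges linearly whenever $\delta=\mu/L-\gamma$ is positive. Suppose that samples have variance $\nu^2$ and that $t$ inner iterations compute a projection with squared error $C/t^2$. The method reaches accuracy $\epsilon$ with $T=\cO(\delta^{-1}\log(1/\epsilon))$ inexact projections, $\cO(T+(1-\gamma^2)\nu^2/(L\delta\epsilon)^2)$ samples and $\cO(T+\sqrt C/(\delta^{3/2}\epsilon))$ inner iterations, in expectation. For $\delta\le1/4$, we prove that the leading term of each bound is optimal up to an absolute constant among all randomized methods with dimension-free guarantees.
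\end{abstract}

\section{INTRODUCTION}
Quasi-variational inequalities (QVIs) describe equilibria in which the feasible set moves with the decision. When the operator is an expectation that can only be sampled, one obtains a stochastic QVI (SQVI). Let $X$ be a Euclidean space, and let $K$ assign a nonempty compact convex set $K(x)\subseteq X$ to each $x\in X$. The problem is to find $x^*\in K(x^*)$ with
\begin{equation}\label{sqvi}
\ip{F(x^*)}{y-x^*}\ge0\qquad\forall y\in K(x^*),
\end{equation}
where $F(x)\triangleq\E[G(x,\xi)]$. We assume that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and that the projection onto $K(x)$ is $\gamma$-Lipschitz in $x$.

Noor and Oettli \cite{NO} proved unique solvability under the condition
\begin{equation}\label{old}
\gamma+\sqrt{1-\mu^2/L^2}<1,
\end{equation}
which underlies many analyses of projection methods, such as \cite{MJN,YJS,Alt}. Nesterov and Scrimali \cite{NS} relaxed it to
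\begin{equation}\label{gap}
\delta\triangleq\mu/L-\gamma>0;
\end{equation}
see \cite{Wa} on the sharpness of this threshold. Their two-level method needs $\delta^{-1}\log(1/\epsilon)$ steps, up to a logarithmic factor in $1/\delta$, and uses exact operator values and exact projections. A recent deterministic method based on variational inequality (VI) subproblems appears in \cite{JSS}.

The closest work to ours is that of Alizadeh, Otero and Jalilzadeh \cite{AOJ}. Under \eqref{old}, they proved a linear rate for \eqref{sqvi} with growing batches and inexact projections. Their method uses $\cO(1/\epsilon^2)$ samples and, up to logarithms, $\cO(1/\epsilon)$ inner iterations. Alizadeh and Jalilzadeh \cite{AJ} later considered quadratic growth in place of strong monotonicity, again under \eqref{old}. For a fixed constraint set, optimal stochastic methods are known \cite{KLL}.

\subsection{Applications and Existing Gaps}
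Problem \eqref{sqvi} arises from games with uncertain costs and coupled constraints, such as the competition for blood donations modeled in \cite{AOJ}. There a sample is a simulated cost scenario, and a projection is a convex program that is solved iteratively. A method therefore spends three resources: samples, projection subproblems, and iterations of the subproblem solver.

{\bf Gaps.} Write $\kappa\triangleq L/\mu$. The existing theory leaves two issues open.
\begin{itemize}
\item[(i)] Condition \eqref{old} forces $\gamma<\kappa^{-2}$, although the solution is unique for all $\gamma<\kappa^{-1}$. The stochastic rates cited above do not cover the rest of this range.
\item[(ii)] We know of no lower bounds that account for the motion of the constraint set. The right dependence on $\mu$, $L$ and $\gamma$ has thus been unknown for each of the three resources.
\end{itemize}

\subsection{Contributions}
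We propose a method that converges linearly under \eqref{gap} alone (Theorem \ref{thm:rate}). From an initial distance at most $D$, it finds a point with mean squared error at most $\epsilon^2$ at the following expected cost (Corollary \ref{cor:cost}):
\[
\underbrace{T=\cO\Big(\frac1\delta\log\frac{2D}\epsilon\Big)}_{\mbox{\small projections}},\qquad
\underbrace{\cO\Big(T+\frac{(1-\gamma^2)\nu^2}{L^2\delta^2\epsilon^2}\Big)}_{\mbox{\small samples}},\qquad
\underbrace{\cO\Big(T+\frac{\sqrt C}{\delta^{3/2}\epsilon}\Big)}_{\mbox{\small inner iterations}}.
\]
Even when \eqref{old} holds, this improves on \cite{AOJ} by a factor of order $\kappa$ in projections and $\kappa^2$ in samples (Remark \ref{rem:compare}). In the deterministic case it removes the inner loop and the extra logarithm of \cite{NS}. We then prove a matching lower bound for each leading term, valid for randomized methods with unrestricted queries (Theorem \ref{thm:lower}).

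The method uses two known devices. Its correction term comes from the shadow Douglas--Rachford method of Csetnek, Malitsky and Tam \cite{CMT}, to which it reduces when $\gamma=0$ and the oracles are exact. Its projections are debiased by the randomized telescoping sum of Rhee and Glynn \cite{RG}; related uses of this idea in optimization include \cite{CJJS,AKW,PJ}. The main new step is to let the projection stepsize exceed the correction stepsize by exactly $\gamma/L$, which cancels the cross term caused by the moving set.

The assumptions are listed below. Section \ref{sec:conv} analyzes the method, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:end} discusses limitations.

\subsection{Assumptions}
{\bf Notations.} For a closed convex set $Q$, we write $\Pj_Q$ for the Euclidean projection and $\mathcal N_Q(y)$ for the normal cone at $y\in Q$. Thus $y=\Pj_Q[u]$ if and only if $u-y\in\mathcal N_Q(y)$. We set $a\triangleq\mu/L\in(0,1]$, so that $\delta=a-\gamma$.

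\begin{assumption}\label{as:F}
For all $x,y\in X$, $\ip{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2$ and $\|F(x)-F(y)\|\le L\|x-y\|$.
\end{assumption}
\begin{assumption}\label{as:G}
Conditionally on the past, a new sample $G(x,\xi)$ has mean $F(x)$ and satisfies $\E\|G(x,\xi)-F(x)\|^2\le\nu^2$.
\end{assumption}
\begin{assumption}\label{as:A}
There are a constant $C$ and an inner algorithm $\cA$ with the following property. For $x,u\in X$ and an integer $t\ge1$, the call $\cA(x,u,t)$ costs $t$ inner iterations and returns a point $y$ with $\|y-\Pj_{K(x)}[u]\|^2\le C/t^2$.
\end{assumption}
\begin{assumption}\label{as:K}
There is $\gamma\in[0,\mu/L)$ with $\|\Pj_{K(x)}[u]-\Pj_{K(x')}[u]\|\le\gamma\|x-x'\|$ for all $x,x',u\in X$.
\end{assumption}

These are the hypotheses used in \cite{AOJ}, with \eqref{gap} in place of \eqref{old}. The inequality in Assumption \ref{as:K} holds if $K(x)=\Phi(x)+Q$ for a $\gamma$-Lipschitz map $\Phi$ and a fixed compact convex set $Q$. Indeed, in that case $\Pj_{K(x)}[u]=u-(I-\Pj_Q)[u-\Phi(x)]$, and $I-\Pj_Q$ is nonexpansive.

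\section{CONVERGENCE ANALYSIS}\label{sec:conv}
Condition \eqref{old} comes from adding the effects of moving the set and moving the projected point. The next lemma shows that it suffices to add their squares. The passage to a large stepsize in its proof follows an idea of \cite{NS}.

\begin{lemma}\label{lem:proj}
Let Assumption \ref{as:K} hold and let $x,x'\in X$.

(a) If $n\in\mathcal N_{K(x)}(y)$ and $n'\in\mathcal N_{K(x')}(y')$, then $\ip{n-n'}{y-y'}\ge-\gamma\|x-x'\|\,\|n-n'\|$.

(b) For all $u,u'\in X$, $\ \|\Pj_{K(x)}[u]-\Pj_{K(x')}[u']\|^2\le\|u-u'\|^2+\gamma^2\|x-x'\|^2$.
\end{lemma}
\begin{proof}
(a) Put $c=\gamma\|x-x'\|$. For $t>0$ we have $y=\Pj_{K(x)}[y+tn]$, so $y_t\triangleq\Pj_{K(x')}[y+tn]$ satisfies $\|y_t-y\|\le c$. The vector $n_t\triangleq n+(y-y_t)/t$ lies in $\mathcal N_{K(x')}(y_t)$. Monotonicity of the normal cone gives $\ip{n_t-n'}{y_t-y'}\ge0$, and hence $\ip{n_t-n'}{y-y'}\ge-c\|n_t-n'\|$. Now let $t\to\infty$, so that $n_t\to n$.

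(b) Let $y,y'$ be the two projections, and put $n=u-y$ and $n'=u'-y'$. By (a),
\[
\|u-u'\|^2\ge\|y-y'\|^2-2c\|n-n'\|+\|n-n'\|^2\ge\|y-y'\|^2-c^2.\qedhere
\]
\end{proof}

Part (b) gives a short proof of the known existence result.

\begin{proposition}[\cite{NS}]\label{prop:exist}
Under Assumptions \ref{as:F} and \ref{as:K}, problem \eqref{sqvi} has exactly one solution $x^*$.
\end{proposition}
\begin{proof}
Let $\eta=\mu/L^2$. By Assumption \ref{as:F}, $I-\eta F$ is $\sqrt{1-a^2}$-Lipschitz. By Lemma \ref{lem:proj}(b), the map $x\mapsto\Pj_{K(x)}[x-\eta F(x)]$ is a contraction with factor $\sqrt{1-a^2+\gamma^2}<1$. Its fixed points are the solutions of \eqref{sqvi}.
\end{proof}

The errors of $\cA$ may be systematic, so we convert them into centered noise as in \cite{RG}. Given $(x,u,t)$, compute $y^j=\cA(x,u,2^jt)$ for $j=0,1,\dots$. After each call, toss an independent coin and continue with probability $1/3$. If $J$ is the last index reached, return
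\[
\widehat\cA(x,u,t)\triangleq y^0+\sum_{j=1}^J3^j(y^j-y^{j-1}).
\]

\begin{lemma}\label{lem:debias}
Under Assumption \ref{as:A}, the error $e=\widehat\cA(x,u,t)-\Pj_{K(x)}[u]$ satisfies $\E e=0$ and $\E\|e\|^2\le8C/t^2$. In expectation, the procedure uses $3/2$ calls to $\cA$ and $3t$ inner iterations.
\end{lemma}
\begin{proof}
Put $d^j=y^j-\Pj_{K(x)}[u]$ for $j\le J$, and $d^j=0$ for $j>J$. Summation by parts gives
\[
e=\sum_{j\ge0}3^jd^j\big(\mathbf 1_{\{J\ge j\}}-3\cdot\mathbf 1_{\{J\ge j+1\}}\big).
\]
Given $J\ge j$ and $y^0,\dots,y^j$, the factor in parentheses has mean $0$ and second moment $2$. So the terms are martingale differences, with second moments at most $2\cdot9^j3^{-j}4^{-j}C/t^2$. These bounds sum to $8C/t^2$, and the series converges in mean square. The expected costs are $\sum_j3^{-j}=3/2$ and $\sum_j3^{-j}2^jt=3t$.
\end{proof}

\begin{algorithm}[htbp]
\caption{Corrected projection method with debiased inner solves}\label{alg}
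{\bf Input}: $x_0\in X$, parameters $\eta,\tau,\alpha,\lambda$, and integers $\{N_k\}$, $\{t_k\}$;\\
{\bf for $k=0,\dots,T-1$ do}\\
(1) $g_k=\frac1{N_k}\sum_{j=1}^{N_k}G(x_k,\xi_{j,k})$; \ if $k=0$, set $g_{-1}=g_0$ and $u_{-1}=x_0-\eta g_0$;\\
(2) $u_k=(1-\lambda)u_{k-1}+\lambda(x_k-\eta g_k)$;\\
(3) $y_k=\widehat\cA(x_k,u_k,t_k)$;\\
(4) $x_{k+1}=(1-\alpha)x_k+\alpha y_k-\tau(g_k-g_{k-1})$;\\
{\bf end for}\\
{\bf Output}: $x_T$.
\end{algorithm}

Algorithm \ref{alg} is run with one of two parameter settings:
\begin{equation}\label{param}
\begin{array}{lllll}
\mbox{if }\gamma\le\frac12:&\lambda=1,&\tau=\frac1{6L},&\eta=\tau+\frac\gamma L,&\alpha=\frac\tau\eta;\\[4pt]
\mbox{if }\gamma>\frac12:&\lambda=1-\gamma^2,&\tau=0,&\eta=\frac\mu{L^2},&\alpha=1.
\end{array}
\end{equation}
In the first, the correction in step (4) handles ill-conditioning. In the second we have $\kappa<2$, and the averaging in step (2) yields the factor $1-\gamma^2$ in the sample bound.

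\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:F}--\ref{as:K} hold, and let $D>0$ satisfy $\|x_0-x^*\|\le D$. Define $\rho\triangleq1-\delta/18$ and $b_k\triangleq\delta D^2\rho^k$. Run Algorithm \ref{alg} with \eqref{param} and
\[
N_0=1+\Big\lfloor\frac{(1-\gamma^2)\nu^2}{L^2\delta^2D^2}\Big\rfloor,\qquad
N_k=1+\Big\lfloor\frac{(1-\gamma^2)\nu^2}{L^2b_k}\Big\rfloor\ \ (k\ge1),\qquad
t_k=1+\Big\lfloor\sqrt{8C/b_k}\Big\rfloor .
\]
Then, for every $T\ge0$,
\[
\E\|x_T-x^*\|^2\le72D^2\rho^T.
\]
\end{theorem}
\begin{proof}
Dividing $F,G,\mu,\nu$ by $L$ changes neither $x^*$ nor the iterates, so we take $L=1$ and $\mu=a$. Define
\[
d_k=x_k-x^*,\quad X_k=\E\|d_k\|^2,\quad w_k=g_k-F(x_k),\quad\bar y_k=\Pj_{K(x_k)}[u_k],\quad e_k=y_k-\bar y_k .
\]
The error $w_k$ is centered given everything before step (1), and $e_k$ is centered given everything before step (3). By Assumption \ref{as:G}, Lemma \ref{lem:debias} and $\delta\le1$,
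\begin{equation}\label{noise}
\E\|w_k\|^2\le\sigma_k^2\triangleq\frac{b_k}{1-\gamma^2},\qquad\E\|e_k\|^2\le b_k .
\end{equation}
All second moments below are finite, since $F$ and the projection are Lipschitz.

{\bf Case 1: $\gamma\le1/2$.} Here $\tau=1/6$ and $u_k=x_k-\eta g_k$. Put
\[
f_k=g_k-F(x^*),\qquad r_k=(x_k-\bar y_k)/\eta,\qquad h_k=g_k-g_{k-1},\qquad s_k=d_k+\tau f_k-\tau h_k .
\]
Since $\alpha\eta=\tau$ and $s_{k+1}=d_{k+1}+\tau f_k$, step (4) gives
\begin{equation}\label{updates}
x_{k+1}-x_k=-\tau(r_k+h_k)+\alpha e_k,\qquad s_{k+1}=s_k-\tau r_k+\alpha e_k .
\end{equation}
We have $r_k-g_k\in\mathcal N_{K(x_k)}(\bar y_k)$ and $-F(x^*)\in\mathcal N_{K(x^*)}(x^*)$. Lemma \ref{lem:proj}(a) therefore yields
\[
\ip{r_k-f_k}{d_k-\eta r_k}\ge-\tfrac\gamma2\big(\|d_k\|^2+\|r_k-f_k\|^2\big).
\]
On expanding, $\ip{r_k}{f_k}$ appears with coefficient $\eta-\gamma=\tau$. As $\eta-\gamma/2\ge\tau$, we obtain
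\[
\ip{r_k}{d_k+\tau f_k}\ge\tau\|r_k\|^2+\ip{f_k}{d_k}-\tfrac\gamma2\big(\|d_k\|^2+\|f_k\|^2\big).
\]
Let $R_k,H_k,S_k$ be the expected squared norms of $r_k,h_k,s_k$. By Assumption \ref{as:F} and \eqref{noise}, $\E\ip{f_k}{d_k}\ge aX_k$ and $\E\|f_k\|^2\le X_k+\sigma_k^2$. Hence
\begin{equation}\label{key}
\E\ip{r_k}{s_k+\tau h_k}\ge\tau R_k+\delta X_k-\tfrac12\sigma_k^2 .
\end{equation}
Using \eqref{updates}, \eqref{key}, $\alpha\le1$ and $2\ip{r_k}{h_k}\le\frac12\|r_k\|^2+2\|h_k\|^2$, we get
\begin{align}\label{Srec}
S_{k+1}&\le S_k-2\tau\E\ip{r_k}{s_k}+\tau^2R_k+b_k\nonumber\\
&\le S_k-2\tau\delta X_k-\tfrac12\tau^2R_k+2\tau^2H_k+\tau\sigma_k^2+b_k .
\end{align}
Next, $h_{k+1}=(F(x_{k+1})-F(x_k)-w_k)+w_{k+1}$, and the last term is conditionally centered. Thus
\begin{equation}\label{Hrec}
H_{k+1}\le2\E\|x_{k+1}-x_k\|^2+3\sigma_k^2\le4\tau^2(R_k+H_k)+2b_k+3\sigma_k^2 .
\end{equation}
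Let $V_k\triangleq S_k+4\tau^2H_k$, and add $4\tau^2$ times \eqref{Hrec} to \eqref{Srec}. Since $16\tau^2=4/9<1/2$, the $R_k$ terms can be dropped:
\begin{equation}\label{Vrec}
V_{k+1}\le V_k-\tfrac\delta3X_k-\tfrac{14}9\tau^2H_k+\tfrac12\sigma_k^2+\tfrac{11}9b_k .
\end{equation}

It remains to compare $V_k$ with $X_k$. Assumption \ref{as:F} and \eqref{noise} give $X_k\le\E\|d_k+\tau f_k\|^2\le(1+\tau)^2X_k+\tau^2\sigma_k^2$. Since $d_k+\tau f_k=s_k+\tau h_k$, it follows that
\begin{equation}\label{compare}
X_k\le2S_k+2\tau^2H_k\le2V_k,\qquad V_k\le3X_k+6\tau^2H_k+\tfrac1{18}\sigma_k^2 .
\end{equation}
Multiply the last inequality by $\delta/9$, insert it in \eqref{Vrec}, and use $\sigma_k^2\le\frac43b_k$. This gives
\[
V_{k+1}\le\big(1-\tfrac\delta9\big)V_k+\big(\tfrac12+\tfrac1{162}\big)\sigma_k^2+\tfrac{11}9b_k\le\big(1-\tfrac\delta9\big)V_k+2\delta D^2\rho^k .
\]
As $H_0=0$, \eqref{compare} gives $V_0\le4D^2$. Since $36(1-\delta/9)+2\delta=36\rho$, induction yields $V_k\le36D^2\rho^k$, and so $X_k\le72D^2\rho^k$.

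{\bf Case 2: $\gamma>1/2$.} Here $x_{k+1}=\bar y_k+e_k$ and $\eta=a$. Since $a+\gamma>1$,
\[
0\le1-a^2=\lambda-\delta(a+\gamma)\le\lambda-\delta .
\]
Put $u^*=x^*-aF(x^*)$, so that $x^*=\Pj_{K(x^*)}[u^*]$, and let $U_k=\E\|u_k-u^*\|^2/\lambda$. Lemma \ref{lem:proj}(b) gives
\begin{equation}\label{X2}
X_{k+1}\le(1-\lambda)X_k+\lambda U_k+b_k .
\end{equation}
Recall that $I-aF$ is $\sqrt{1-a^2}$-Lipschitz. Step (2), convexity of $\|\cdot\|^2$ and $\lambda\sigma_{k+1}^2\le b_k$ then give
\begin{equation}\label{U2}
U_{k+1}\le(1-\lambda)U_k+(\lambda-\delta)X_{k+1}+b_k .
\end{equation}
Let $A=4D^2$ and $B=(1-\frac\delta{2\lambda})A\in[A/2,A]$. We show by induction that $X_k\le A\rho^k$ and $U_k\le B\rho^k$. At the start, $X_0\le D^2$ and
\[
U_0\le\frac{1-a^2}\lambda D^2+\frac{\nu^2}{\lambda N_0}\le D^2+\frac{\delta^2}{\lambda^2}D^2\le B .
\]
For the induction step, note that $\lambda(A-B)=\delta A/2$ and $b_k=\delta A\rho^k/4$. Then \eqref{X2} gives $X_{k+1}\le(1-\delta/4)A\rho^k\le A\rho^{k+1}$, and \eqref{U2} gives $U_{k+1}\le(B-\delta A/4)\rho^k\le B\rho^{k+1}$.
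\end{proof}

\begin{corollary}\label{cor:cost}
In the setting of Theorem \ref{thm:rate}, let $0<\epsilon\le D$, and let $T$ be the least integer with $72D^2\rho^T\le\epsilon^2$. Then $\E\|x_T-x^*\|^2\le\epsilon^2$, and the following hold.

{\bf (i)} The expected number of calls to $\cA$ is $\frac32T$, and $T\le1+\frac{18}\delta\ln(72D^2/\epsilon^2)$.

{\bf (ii)} The number of samples is at most $T+1297(1-\gamma^2)\nu^2/(L\delta\epsilon)^2$.

{\bf (iii)} The expected number of inner iterations is at most $3T+2592\sqrt C/(\delta^{3/2}\epsilon)$.
\end{corollary}
\begin{proof}
By minimality, $\rho^{-(T-1)}\le72D^2/\epsilon^2$. Together with $\ln(1/\rho)\ge\delta/18$ and Lemma \ref{lem:debias}, this proves (i). Since $1-\sqrt\rho\ge\delta/36$, it also gives
\[
\sum_{k<T}\rho^{-k}\le\frac{18}\delta\cdot\frac{72D^2}{\epsilon^2},\qquad\sum_{k<T}\rho^{-k/2}\le\frac{36}\delta\cdot\frac{\sqrt{72}D}\epsilon .
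\]
Substituting these bounds in $\sum_{k<T}N_k$ and $3\sum_{k<T}t_k$ proves (ii) and (iii).
\end{proof}

\begin{remark}[{\bf Comparison under the earlier condition}]\label{rem:compare}
Let \eqref{old} hold and $\kappa\ge2$. Theorem 1 of \cite{AOJ} is governed by $\beta=\gamma+\sqrt{1+L^2\eta^2-2\eta\mu}$, and $1-\beta\le\min\{\kappa^{-2},2\eta\mu\}$. Its rate is therefore no better than $1-\kappa^{-2}$, and its leading constant is at least $\eta\nu/(1-\beta)\ge\nu/(2\mu)$. For small $\epsilon$, that guarantee needs at least of order $\kappa^2\log(1/\epsilon)$ projections and $\kappa^2\nu^2/(\mu\epsilon)^2$ samples. In this range $\delta\ge1/(2\kappa)$, so our leading terms are $\kappa\log(1/\epsilon)$ and $\nu^2/(\mu\epsilon)^2$. The logarithmic factors in the leading inner iteration term also disappear.
\end{remark}

\begin{remark}[{\bf The uncorrected method}]
By Lemma \ref{lem:proj}(b), $x\mapsto\Pj_{K(x)}[x-\eta F(x)]$ is Lipschitz with constant $\sqrt{\gamma^2+1+L^2\eta^2-2\eta\mu}$. This constant can replace $\beta$ in Theorem 1 of \cite{AOJ}. Their algorithm with $\eta=\mu/L^2$ thus also converges linearly under \eqref{gap}, though with a weaker complexity guarantee.
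\end{remark}

\section{LOWER BOUNDS}\label{sec:lower}
In this section a method is any measurable, adaptive and possibly randomized procedure that knows $\mu,L,\gamma,\nu,C,D$ and may draw samples and call $\cA$ at arbitrary points. We call it {\em $\epsilon$-accurate} if it stops almost surely and returns $\hat x$ with $\E\|\hat x-x^*\|\le\epsilon$ on every instance, of any dimension, that satisfies Assumptions \ref{as:F}--\ref{as:K} and $\|x^*\|\le D$. By Corollary \ref{cor:cost}, Algorithm \ref{alg} with $x_0=0$ is $\epsilon$-accurate.

\begin{theorem}\label{thm:lower}
Let $0\le\gamma<\mu/L\le1$, $\delta\le1/4$ and $0<\epsilon\le D/120$. For every $\epsilon$-accurate method, each of the following holds on some instance.

{\bf (i)} The expected number of calls to $\cA$ is at least $\frac1{16\delta}\ln\frac D{40\epsilon}$, even if all projections are exact.

{\bf (ii)} The expected number of samples is at least $\frac1{256}(1-\gamma^2)\nu^2/(L\delta\epsilon)^2$.

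{\bf (iii)} The expected number of inner iterations is at least $\frac1{8000}\sqrt C/(\delta^{3/2}\epsilon)$.

\noindent Parts (i) and (iii) hold even if $F$ is known to the method. Part (ii) does not need $\delta\le1/4$.
\end{theorem}

We again take $L=1$ and put $s\triangleq\sqrt{1-a^2}$. We regard $\mathbb C^n$ as a Euclidean space, with inner product $\ip xy=\operatorname{Re}\sum_j\overline{x_j}y_j$. The operator
\begin{equation}\label{rot}
F(x)=(a-is)x
\end{equation}
is an isometry, is $a$-strongly monotone, and commutes with all unitary maps. Planar rotations were used in \cite{Wa} to test the threshold \eqref{gap}. For (i) and (iii) we follow the established strategy of hiding a chain with geometrically decaying solution \cite{Nes} behind a random rotation \cite{WS,CDHS}. Here the chain is carried entirely by the constraint map, and its links are clipped so that large queries cannot overcome the error of $\cA$.

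\subsection{A Hard Constraint Map}
Consider the equation $\delta=(1-q)\big(a+\frac s2(1+q)\big)$. Since $a+s\ge1$, its second factor is at least $5/6$ for $q\in[2/3,1]$. As $\delta\le1/4<5/18$, it has a root $q\in(2/3,1)$, and $1-q\le\frac65\delta$. Consequently,
\begin{equation}\label{q}
aq+\tfrac s2(q^2-1)=\gamma,\qquad\ln(1/q)\le2\delta,\qquad1-q^2\le\tfrac{12}5\delta .
\end{equation}
Fix a scale $h\in[60\epsilon,D/2]$, and define $r$ and an integer $J\ge0$ by
\begin{equation}\label{J}
r=h\sqrt{1-q^2},\qquad J+1=\Big\lfloor\frac1{4\delta}\ln\frac h{20\epsilon}\Big\rfloor\ge\frac1{8\delta}\ln\frac h{20\epsilon}\ge\frac1{8\delta}.
\end{equation}
Then $hq^{2J+2}\ge20\epsilon$. Choose an integer $M\ge2J+3$ with $q^{2(M-2J-2)}\le3/4$ and $rq^M\le\delta\epsilon/2$. Then choose $\omega\in(0,r]$ with $\omega\sqrt M\le\delta\epsilon/4$, and put $\theta=\omega/(2h)\le1$. None of these numbers depends on $n$.

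Let $n>M+1$, let $z_0,\dots,z_{n-1}$ be the standard basis of $\mathbb C^n$, and let $E_m$ be the complex span of $z_0,\dots,z_m$. The vectors
\[
v_j^\pm=(z_j\pm iz_{j+1})/\sqrt2,\qquad0\le j<M,
\]
are orthonormal for $\ip\cdot\cdot$. Let $\mathbb B$ be the closed ball of radius $2h$ about $0$, and let $\psi(t)=\min\{r,\max\{0,t-\omega\}\}$. With $F$ as in \eqref{rot}, define
\begin{align*}
Z&=\{y:\ |\ip y{v_j^+}|\le\omega\ \mbox{ and }\ |\ip y{v_j^-}|\le r\ \mbox{ for }0\le j<M\},\\
\Phi(x)&=r\big(a+\tfrac{sq}2\big)v_0^++\gamma\sum_{j=1}^{M-1}\psi\big(\ip{F(\Pj_{\mathbb B}[x])}{v_{j-1}^+}\big)v_j^+,\\
K(x)&=\Phi(x)+(Z\cap\mathbb B).
\end{align*}
The map $\Phi$ is $\gamma$-Lipschitz by Bessel's inequality, so Assumption \ref{as:K} holds.

For $y\in\mathbb C^n$ and $1\le m\le M$, write $y^\perp=y-\Pj_{E_M}[y]$ and $y^{>m}=\Pj_{E_M}[y]-\Pj_{E_m}[y]$. We say that $y$ has {\em level at most $m$} if $\|y^{>m}\|\le\theta\|y^\perp\|$. The next lemma shows that points of low level are far from the solution.

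\begin{lemma}\label{lem:far}
The solution of this instance satisfies $\|x^*\|\le D$. Every $y$ of level at most $2J+1$ satisfies $\|y-x^*\|\ge4\epsilon$.
\end{lemma}
\begin{proof}
Put $p_j=rq^j$ for $0\le j<M$, and $p_{-1}=p_M=0$. Let $p=\sum_{j=0}^{M-1}p_jv_j^+$ and $\bar x=(a+is)p$. Then $F(\bar x)=p$ and $\|\bar x\|\le h$. From the definition of $v_j^\pm$,
\begin{equation}\label{coords}
\ip{\bar x}{v_j^+}=ap_j+\tfrac s2(p_{j+1}-p_{j-1}),\qquad\ip{\bar x}{v_j^-}=-\tfrac s2(p_{j+1}+p_{j-1}).
\end{equation}
Let $y'$ be obtained from $\bar x$ by replacing its coordinate along each $v_j^+$ by $-\omega$. By \eqref{coords} and $\|y'\|\le h+\omega\sqrt M$, we have $y'\in Z\cap\mathbb B$. Since $p_j\ge0$, the point $y'$ minimizes $\ip p\cdot$ over this set. Hence $-F(\bar x)\in\mathcal N_{K(\bar x)}(\bar y)$ for $\bar y=\Phi(\bar x)+y'$.

The vector $\bar x-\bar y$ is a real combination of the $v_j^+$. By \eqref{q} and \eqref{coords}, its coefficient is $\omega$ for $j=0$. For $j\ge1$ it is $\omega+\gamma(p_{j-1}-\psi(p_{j-1}))\in[0,2\omega]$, with an additional term $-\frac s2rq^M$ when $j=M-1$. Therefore
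\[
\|\bar x-\bar y\|\le2\omega\sqrt M+rq^M\le\delta\epsilon .
\]
Let $d=\bar x-x^*$. Since $F$ is a linear isometry, Lemma \ref{lem:proj}(a) gives $\ip{F(d)}{\bar y-x^*}\le\gamma\|d\|^2$. Thus $a\|d\|^2\le\gamma\|d\|^2+\delta\epsilon\|d\|$, that is, $\|d\|\le\epsilon$. In particular, $\|x^*\|\le h+\epsilon\le D$.

Now let $m=2J+1$. By the choice of $M$,
\[
\|\bar x^{>m}\|=\|p^{>m}\|\ge\Big(\sum_{j=m+1}^{M-1}p_j^2\Big)^{1/2}=hq^{m+1}\sqrt{1-q^{2(M-m-1)}}\ge10\epsilon .
\]
If $y$ has level at most $m$, then $\bar x^\perp=0$ implies
\[
\|\bar x^{>m}\|\le\|(y-\bar x)^{>m}\|+\theta\|(y-\bar x)^\perp\|\le2\|y-\bar x\| .
\]
Hence $\|y-\bar x\|\ge5\epsilon$ and $\|y-x^*\|\ge4\epsilon$.
\end{proof}

A projection exposes at most two new basis vectors, and only through a component of size $\cO(r)$, however large the query is.

\begin{lemma}\label{lem:chain}
Let $x$ and $u$ have level at most $m$, where $1\le m\le M-2$. Let $\ell$ be the largest number in $(0,1]$ with $\|\Pj_Z[\ell(u-\Phi(x))]\|\le2h$. Then
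\[
\Pj_{K(x)}[u]=\ell u+c,\qquad\mbox{where }c\in E_{m+2}\mbox{ and }\|c^{>m}\|\le5r .
\]
\end{lemma}
\begin{proof}
The vector $F(\Pj_{\mathbb B}[x])$ is a complex multiple of $x$ of norm at most $2h$, so $\|F(\Pj_{\mathbb B}[x])^{>m}\|\le2h\theta=\omega$. The terms of $\Phi(x)$ with $j\ge m+2$ therefore vanish.

Let $u'=u-\Phi(x)$. The number $\ell$ exists because $0\in Z$, and either $\ell=1$ or $\|\Pj_Z[\ell u']\|=2h$. The point $\Pj_Z[\ell u']$ minimizes $\|y-u'\|^2+(1/\ell-1)\|y\|^2$ over $y\in Z$. By Lagrangian sufficiency, it equals $\Pj_{Z\cap\mathbb B}[u']$. Consequently,
\[
c=\Pj_{K(x)}[u]-\ell u=(1-\ell)\Phi(x)+\big(\Pj_Z[\ell u']-\ell u'\big).
\]
The map $\Pj_Z$ clips the coordinates along the $v_j^\pm$ and changes nothing else. Hence $\ell\|u^\perp\|\le2h$, and so $\ell\|u^{>m}\|\le\omega\le r$. For $j\ge m+2$, the coordinates of $\ell u'$ along $v_j^\pm$ equal those of $\ell u$, so they are not clipped. Thus $c$ is a real combination of the $v_j^\pm$ with $j\le m+1$, and $c\in E_{m+2}$.

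It follows that $c^{>m}=\Pi c$, where $\Pi$ projects onto the real span of $iz_{m+1}$, $z_{m+1}$ and $iz_{m+2}$. This space lies in the real span of $v_m^\pm$ and $v_{m+1}^\pm$. For $1\le j<M$, every $y\in K(x)$ satisfies $|\ip y{v_j^+}|\le2r$ and $|\ip y{v_j^-}|\le r$. Therefore
\[
\|\Pi c\|\le\|\Pi\Pj_{K(x)}[u]\|+\ell\|u^{>m}\|\le\sqrt{10}\,r+r\le5r.\qedhere
\]
\end{proof}

We use two inner algorithms for this instance. The {\em exact} one always returns $\Pj_{K(x)}[u]$. The {\em truncating} one finds the least $m\ge1$ such that both $x$ and $u$ have level at most $m$. If $m\le M-2$ and $t\le\sqrt C/(5r)$, it returns the {\em truncated answer} $\ell u+\Pj_{E_m}[c]$. Otherwise it returns the {\em full answer} $\Pj_{K(x)}[u]$. All answers of the exact algorithm count as full. By Lemma \ref{lem:chain}, both algorithms satisfy Assumption \ref{as:A}.

\subsection{Proof of Theorem \ref{thm:lower}}
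{\bf Random rotation.} Let $\cA$ be one of the two inner algorithms, and let $U$ be a Haar-distributed unitary matrix, independent of the method's random seed. Consider the instance
\[
G=F,\qquad K_U(x)=UK(U^{-1}x),\qquad\cA_U(x,u,t)=U\cA(U^{-1}x,U^{-1}u,t).
\]
It satisfies all assumptions and has solution $Ux^*$. Its samples carry no information about $U$. Fix an integer $B$ that does not depend on $n$, and follow the method until it stops or attempts call number $B+1$.

We expose $U$ only as it is needed. At each moment, $U$ has been exposed on a complex subspace $S$, initially $\{0\}$. By invariance of Haar measure, the restriction of $U$ to $S^\perp$ is conditionally uniform among unitary maps onto $(US)^\perp$. Let $\zeta_1,\dots,\zeta_{2B+1}$ be independent standard complex Gaussian vectors. There are two operations.
\begin{itemize}
\item To compute $U^{-1}y$ for $y\notin US$, we need the preimage of the normalized component of $y$ in $(US)^\perp$. This preimage is uniform on the unit sphere of $S^\perp$. We generate it as the normalized projection onto $S^\perp$ of the next unused $\zeta_l$, and $S$ becomes $S+\mathbb C\zeta_l$. If $y\in US$, nothing new is exposed.
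\item To compute $Uy$, we expose $U$ on $S+\mathbb Cy$ using independent randomness. This subspace becomes the new $S$.
\end{itemize}
A call to $\cA_U$ uses the first operation twice and then the second once. We also apply the first operation to the output $\hat x$.

Let $\Gamma$ be the complex span of all the $\zeta_l$, and let $\mathcal G$ be the event that $\|\Pj_{E_M}[y]\|\le\theta\|y^\perp\|$ for all $y\in\Gamma$. In the matrix with columns $\zeta_l$, the law of the first $M+1$ rows does not depend on $n$. By the law of large numbers, the least singular value of the remaining block tends to infinity in probability as $n\to\infty$. We may thus fix $n>M+3B+2$ with $\mathbb P(\mathcal G)\ge3/4$. On $\mathcal G$, every vector of $E_m+\Gamma$ has level at most $m$.

We claim that on $\mathcal G$, as long as the number $j$ of full answers is at most $J$,
\begin{equation}\label{inv}
S\subseteq E_{2j+1}+\Gamma .
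\end{equation}
This is true initially, and the first operation preserves it. At a call, $U^{-1}x$ and $U^{-1}u$ then lie in $S$, so they have level at most $2j+1\le M-2$. By Lemma \ref{lem:chain}, a truncated answer of $\cA$ lies in $\mathbb CU^{-1}u+E_{2j+1}$, and a full answer lies in $\mathbb CU^{-1}u+E_{2j+3}$. This proves \eqref{inv} by induction.

Let $\mathcal H$ be the event that the method stops after at most $B$ calls, of which at most $J$ received full answers. On $\mathcal G\cap\mathcal H$, the point $U^{-1}\hat x$ has level at most $2J+1$, so $\|\hat x-Ux^*\|\ge4\epsilon$ by Lemma \ref{lem:far}. Markov's inequality gives
\begin{equation}\label{prob}
\mathbb P(\mathcal G\cap\mathcal H)\le\tfrac14,\qquad\mbox{and hence}\qquad\mathbb P(\mathcal G\setminus\mathcal H)\ge\tfrac12 .
\end{equation}

{\bf Proof of (i).} Take the exact inner algorithm, $h=D/2$ and $B=J$. By \eqref{prob}, the method makes at least $J+1$ calls with probability at least $1/2$. By \eqref{J}, its expected number of calls is at least $\frac1{16\delta}\ln\frac D{40\epsilon}$. This holds on average over $U$, and hence for some $U$.

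{\bf Proof of (iii).} Assume $C>0$. Take the truncating inner algorithm and
\[
h=60\epsilon,\qquad W=\frac{\sqrt C}{4000\,\delta^{3/2}\epsilon},\qquad B=\lceil W\rceil .
\]
By \eqref{q}, $r\le100\epsilon\sqrt\delta$. On $\mathcal G\setminus\mathcal H$ there are two possibilities. If the method makes more than $B$ calls, it spends more than $W$ inner iterations. Otherwise it receives at least $J+1$ full answers. By \eqref{inv}, the first $J+1$ of them respond to queries of level at most $M-2$, so each requires $t>\sqrt C/(5r)$. Their total cost is at least
\[
(J+1)\frac{\sqrt C}{5r}\ge\frac1{8\delta}\cdot\frac{\sqrt C}{500\,\epsilon\sqrt\delta}=W .
\]
By \eqref{prob}, the expected cost is at least $W/2$ for some $U$.

{\bf Proof of (ii).} We use a standard two-point testing argument. Assume $\nu>0$, let $X=\mathbb C$, and put $\zeta=\gamma+i\sqrt{1-\gamma^2}$. Then
\[
0<\chi\triangleq\operatorname{Im}\big((a-is)\zeta\big)=\frac{a^2-\gamma^2}{a\sqrt{1-\gamma^2}+s\gamma}\le\frac{2\delta}{\sqrt{1-\gamma^2}} .
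\]
Consider two instances with exact projections:
\[
K(x)=\gamma\ip\zeta x+i[-D,D],\qquad G_\pm(x,\xi)=(a-is)x\mp4i\epsilon\chi+i\nu\xi,
\]
where $\xi$ is a real standard normal variable. Both satisfy Assumptions \ref{as:F}--\ref{as:K}. The point $x_\pm=\pm4\epsilon\zeta$ lies on the vertical segment $K(x_\pm)$, and $\E[G_\pm(x_\pm,\xi)]$ is real. Hence $x_\pm$ is the solution of the corresponding instance.

By Markov's inequality, the event $\ip{\hat x}\zeta>0$ has probability at least $3/4$ under the first instance and at most $1/4$ under the second. By data processing, the Kullback--Leibler divergence between the laws of the two transcripts is at least $\frac12\ln3>\frac12$. Projections contribute nothing to this divergence. Each sample, wherever it is drawn, contributes
\[
\frac{(8\epsilon\chi)^2}{2\nu^2}\le\frac{128\,\delta^2\epsilon^2}{(1-\gamma^2)\nu^2}.
\]
By the chain rule, the expected number of samples under the first instance is at least $(1-\gamma^2)\nu^2/(256\delta^2\epsilon^2)$. Undoing the normalization replaces $\nu$ by $\nu/L$. \qed

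\begin{remark}[{\bf Optimality}]
Let $\delta\le1/4$ and $\epsilon\le D/120$. Every call costs at least one inner iteration. Hence Corollary \ref{cor:cost} and Theorem \ref{thm:lower} show that Algorithm \ref{alg} is optimal, up to absolute constants, simultaneously for the number of calls, the number of inner iterations, and the number of samples plus calls. Letting $\delta\downarrow0$ in Theorem \ref{thm:lower}(i) also shows that no dimension-free bound exists at $\gamma=\mu/L$, even for uniquely solvable instances.
\end{remark}

\section{CONCLUDING REMARKS}\label{sec:end}
We have extended the linear rate for strongly monotone SQVIs to the full range $\gamma<\mu/L$, and identified how the three costs depend on the gap $\delta=\mu/L-\gamma$. The optimality statements have some limits. Parts (i) and (iii) of Theorem \ref{thm:lower} use high-dimensional instances. Part (iii) treats the inner algorithm as a black box, so it does not exclude gains from warm starts or from an explicit description of $K(x)$. The sample count taken alone is shown to be optimal only when its $\epsilon^{-2}$ term dominates. Finally, the method uses the problem constants, and it remains open whether the same bounds can be attained without knowing them.

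\end{document}
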